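# Add versus Remove under Composition: A Universal Constant for Subsampled Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

A Poisson-subsampled mechanism has two privacy profiles, one for removing a record and one for adding it. For a single step with a symmetric base guarantee, the remove profile is the larger at every $\varepsilon\ge0$, and some privacy accountants track only that one. Lebeda, Regehr, Kamath and Steinke showed that composition can reverse the order, so these accountants can under-report $\delta$. We determine how large the error can be, up to an absolute constant. For all symmetric base guarantees, all sampling rates and any number of steps, the add profile is at most $115$ times the remove profile at the same $\varepsilon$. No constant below $2$ works. If the privacy loss of each step lies in an interval of length $L$, the factor drops to $e/2$ at the price of a single shift of $\varepsilon$ by $L$. Finally, for bounded non-lattice losses, including that of the subsampled Laplace mechanism, the error vanishes for all $\varepsilon\ge0$ after finitely many self-compositions.

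## 1 Introduction

Private learning algorithms such as DP-SGD [1] repeatedly apply a noisy mechanism to a random subsample of the data. Numerical accountants [7, 9] compute their guarantees by composing the privacy loss distributions of the steps. Subsampling makes these distributions asymmetric, so there are two curves to compute: the profile $\delta_R(\varepsilon)$ for removing a record and the profile $\delta_A(\varepsilon)$ for adding one. The guarantee is their maximum.

For one step, $\delta_A\le\delta_R$ on $\varepsilon\ge0$ [16]. Lebeda et al. [10] point out that some accountants assume the same order after composition. They disprove it for two steps of subsampled randomized response, and numerically for the subsampled Laplace mechanism. They conjecture that it does hold for Gaussian noise. We do not address that conjecture. Our subject is the general class of mechanisms, for which the order is known to fail: **what guarantee is left when only removals are accounted for?**

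Each step can lose a factor close to $2$, so a step-by-step argument gives only $\delta_A\le2^k\delta_R$ after $k$ steps. The Rényi divergences of orders at least $1$ stay ordered under composition [11], but ordered Rényi curves do not imply ordered profiles [5, 16]. Even the optimal black-box conversion between the two is lossy [15], and all these divergences can be infinite.

We show that the losses of different steps do not accumulate. Our findings are as follows.

1. For any $k$, any symmetric base guarantees and any sampling rates, which may all differ between steps,
$$\delta_A(\varepsilon)\le 42e\cdot\delta_R(\varepsilon)\le115\,\delta_R(\varepsilon)\qquad\text{for all }\varepsilon\in\mathbb R$$
(Theorem 4.1). A remove-only report of $(\varepsilon,\delta)$ therefore certifies $(\varepsilon,115\delta)$-DP. Two steps suffice to bring the ratio arbitrarily close to $2$ at any prescribed $\varepsilon>0$ (Theorem 4.3). We do not determine the best constant between $2$ and $42e$.

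2. If each step's privacy loss lies in an interval of length $L$, then $\delta_A(\varepsilon+L)\le\frac e2\,\delta_R(\varepsilon)$ (Theorem 3.4). This is the more useful bound at small sampling rates, where $L$ is small.

3. For identical steps with bounded non-lattice loss, $\delta_A\le\delta_R$ on all of $[0,\infty)$ once $k$ is large enough (Theorem 5.1). The Laplace counterexample is thus confined to finitely many $k$. For randomized response the order can fail for infinitely many $k$ (Theorem 5.2).

**Related work:** The closest results are the one-step comparison of Zhu, Dong and Wang [16], the Rényi comparison of Mironov, Talwar and Zhang [11], and the counterexamples of [10]. We know of no earlier bound on $\delta_A/\delta_R$ that is uniform in $k$. Mu et al. [12] derive Blackwell dominance in large samples from Rényi dominance. Their theorem does not apply here, since a pair and its reversal are Blackwell comparable only when they are equivalent, but the large-deviation part of Theorem 5.1 is in the same spirit. We use the Laplace transform relation between profiles and Rényi divergences in the form given by Chourasia, Javaid and Sikdar [5]; see also [3] and the saddle-point accountant [2]. Lemma 3.2 follows the method of Pinelis [13] and Bentkus [4] for passing from integrated to pointwise comparisons. The path switching in Lemma 3.3 is in the style of Karlin and McGregor [8].

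**Paper structure:** Section 2 fixes notation and reduces the problem to binary steps. Section 3 proves a weaker order that survives composition and derives the bound with a shift. Section 4 removes the shift, and Section 5 treats long compositions.

## 2 Preliminaries

### 2.1 Background on Differential Privacy

For distributions $P,Q$, let $Z=\log\frac{dP}{dQ}$, evaluated at a sample from $P$, be the *privacy loss*. Put $f(z)=(1-e^{-z})_+$, with $f(\infty)=1$. The *privacy profile* is
$$\delta_{P|Q}(\varepsilon)=\sup_E\,\{P(E)-e^\varepsilon Q(E)\}=\mathbb E f(Z-\varepsilon),\qquad\varepsilon\in\mathbb R .$$
It is continuous and nonincreasing, and it determines the law of $Z$. Taking complements gives the reversal identity [5]
$$\delta_{Q|P}(\varepsilon)=1-e^\varepsilon+e^\varepsilon\delta_{P|Q}(-\varepsilon).\tag{1}$$
Losses add under products, so
$$\delta_{P_1\times P_2|Q_1\times Q_2}(\varepsilon)=\mathbb E\,\delta_{P_1|Q_1}(\varepsilon-Z_2).\tag{2}$$
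The right side involves negative arguments. This is why an inequality on $\varepsilon\ge0$ need not survive composition.

### 2.2 Background on Subsampling

A pair $(P^\circ,Q^\circ)$ is *symmetric* if $\delta_{P^\circ|Q^\circ}=\delta_{Q^\circ|P^\circ}$. Two translates of a centrally symmetric noise distribution form a symmetric pair, as with Laplace, Gaussian and discrete Gaussian noise. So does the worst-case pair for an $(\varepsilon_0,\delta_0)$-DP guarantee.

**Definition 2.1 (Remove and add profiles).** Given symmetric pairs $(P_i^\circ,Q_i^\circ)$ and rates $\lambda_i\in(0,1]$ for $i=1,\dots,k$, put $P_i=(1-\lambda_i)Q_i^\circ+\lambda_iP_i^\circ$ and $Q_i=Q_i^\circ$. Define
$$\delta_R=\delta_{\prod_iP_i|\prod_iQ_i},\qquad\delta_A=\delta_{\prod_iQ_i|\prod_iP_i}.$$

Suppose the profile of the $i$-th base mechanism is at most that of $(P_i^\circ,Q_i^\circ)$ on all add/remove neighbours. Then $\delta_R$ and $\delta_A$ bound the profiles of the adaptively composed Poisson-subsampled mechanisms under removal and addition, respectively [16, Theorems 10 and 11]. They are the curves that accountants compute. All our results use the setting of Definition 2.1.

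For $a,b\in(0,\infty)$, let $\mathsf B(a,b)$ be the pair on two points whose loss takes the values $a$ and $-b$. Its reversal is $\mathsf B(b,a)$. Since $\mathbb Ee^{-Z}=1$, the value $a$ has probability
$$\pi(a,b)=\frac{1-e^{-b}}{1-e^{-a-b}}.$$
Concavity of $1-e^{-x}$ gives, for $a\ge b$,
$$\pi(a,b)\ge\frac b{a+b},\qquad1\le\frac{\pi(b,a)}{\pi(a,b)}\le\frac ab.\tag{3}$$
We call $\mathsf B(a,b)$ with $a\ge b$ a *binary step*, and $c=a+b$ its *range*.

**Lemma 2.2 (Reduction to binary steps).** The pair of functions $(\delta_R,\delta_A)$ is an average of pointwise limits of the corresponding pairs for compositions of at most $k$ binary steps.

This rests on the standard representation of a symmetric pair as a mixture of randomized responses, used for example in [14]. Appendix A.1 gives the proof.

### 2.3 Background on Laplace Transforms

Write $\mathrm E(\alpha)=\int P^\alpha Q^{1-\alpha}$, so that $\frac1{\alpha-1}\log\mathrm E(\alpha)$ is the Rényi divergence. When the loss is bounded in both directions, $\mathrm E$ is an entire function. The following identities are, up to notation and the choice of contour, those of [5]:
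$$\mathrm E(\alpha)=\alpha(\alpha-1)\int_{\mathbb R}e^{(\alpha-1)u}\delta_{P|Q}(u)\,du\qquad(\alpha>1),\tag{4}$$
$$1-\delta_{P|Q}(\varepsilon)=\frac1{2\pi}\int_{\mathbb R}\frac{e^{(1-\alpha)\varepsilon}\,\mathrm E(\alpha)}{\alpha(1-\alpha)}\,d\omega\qquad(\alpha=\gamma+i\omega,\ 0<\gamma<1).\tag{5}$$
To check (4), integrate $e^{(\alpha-1)u}f(z-u)$ over $u$. To check (5), note that $1-\delta_{P|Q}(\varepsilon)=\int\min(P,e^\varepsilon Q)$ and invert $\int e^{-\alpha z}\min(e^z,1)\,dz=\frac1{\alpha(1-\alpha)}$.

## 3 Dominance of Integrated Privacy Profiles

The order between the profiles is lost under composition, but one integration with the right weight preserves it.

**Theorem 3.1 (Integrated dominance).** For every $t\in\mathbb R$,
$$\int_t^\infty e^{-u/2}\delta_A(u)\,du\le\int_t^\infty e^{-u/2}\delta_R(u)\,du.$$

*Proof.* By Lemma 2.2 and dominated convergence, we may assume the steps are binary. For one step and $u\ge0$,
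$$\delta_R(u)=\pi(a,b)(1-e^{u-a})_+,\qquad\delta_A(u)=\pi(b,a)(1-e^{u-b})_+.$$
These are positive parts of affine functions of $e^u$. They agree at $u=0$, and they reach zero at $a$ and at $b\le a$, respectively. Hence
$$D(u)=e^{-u/2}\big(\delta_R(u)-\delta_A(u)\big)\tag{6}$$
is nonnegative on $[0,\infty)$. By (1), $D$ is odd, so $\int_t^\infty D=\int_{|t|}^\infty D\ge0$.

Equivalently, $\mathcal J\delta_A\le\mathcal J\delta_R$ on all of $\mathbb R$, where $\mathcal J\delta(t)=\int_0^\infty e^{-v/2}\delta(t+v)\,dv$. The operator $\mathcal J$ commutes with the averaging in (2). Switching the steps from the add direction to the remove direction, one at a time, therefore never decreases $\mathcal J\delta$. ∎

An exponential majorant turns this into a pointwise bound.

**Lemma 3.2.** Fix $\varepsilon\in\mathbb R$ and $\theta\ge0$. If $\delta_R(u)\le Me^{-\theta(u-\varepsilon)}$ for all $u$, then $\delta_A(\varepsilon)\le\frac e2M$.

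*Proof.* The function $V(u)=e^{-(u-\varepsilon)/2}\delta_A(u)$ is convex. Indeed,
$$e^{-u/2}f(z-u)=2e^{-z/2}\big(\sinh\tfrac{z-u}2\big)_+$$
is convex in $u$, as is its limit $e^{-u/2}$ at $z=\infty$. Put $h=1/(\theta+\frac12)$. By Jensen's inequality and Theorem 3.1,
$$\delta_A(\varepsilon)\le\frac1{2h}\int_{\varepsilon-h}^{\varepsilon+h}V(u)\,du\le\frac M{2h}\int_{\varepsilon-h}^\infty e^{-(u-\varepsilon)/h}\,du=\frac e2M.\qquad∎$$

### 3.1 Profiles Are Log-Concave up to One Step

If $\delta_R$ were log-concave, a tangent to its logarithm would give $M=\delta_R(\varepsilon)$. Profiles with discrete losses can be far from log-concave. However, a shift by the range of one step repairs this, whatever the number of steps.

**Lemma 3.3.** Let $Z_1,\dots,Z_k$ be independent, each taking values in an interval of length $L>0$. Put $H(t)=\mathbb Ef(\sum_iZ_i-t)$. For every $t$ and every $M>H(t-L)$, there is $\theta\ge0$ such that $H(u)\le Me^{-\theta(u-t)}$ for all $u$.

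*Proof.* We first show that
$$H(x)H(y)\le H(m)\,H(x+y-m-L)\qquad\text{whenever }x<m\le y.\tag{7}$$
Put $s=m-x$. Let $(X_i)$ and $(Y_i)$ be independent copies of $(Z_i)$, with sums $X$ and $Y$. Let $\tau$ be the first $j$ for which $W_j=\sum_{i\le j}(X_i-Y_i)\ge s$, with $\tau=\infty$ if there is none. Exchange $X_i$ and $Y_i$ for all $i>\tau$, and call the new sums $\tilde X,\tilde Y$.

The event $\{\tau=j\}$ depends only on the first $j$ pairs, and each later pair is exchangeable. Thus $(\tilde X,\tilde Y)$ has the law of $(X,Y)$, and (7) follows by taking expectations in
$$f(X-y)f(Y-x)\le f(\tilde X-m)\,f(\tilde Y-y+s+L).\tag{8}$$
There are two cases in the proof of (8).

- If $\tau<\infty$, then $s\le W_\tau\le s+L$, $\tilde X=Y+W_\tau$ and $\tilde Y=X-W_\tau$. The arguments on the right are at least $Y-x$ and $X-y$, respectively, and $f$ is nondecreasing.
- If $\tau=\infty$, nothing is exchanged and $X-Y<s$. The numbers $X-m$ and $Y-y+s$ are both at least $X-y$, and their sum is $(X-y)+(Y-x)$. Since $f$ is log-concave, $f(X-y)f(Y-x)\le f(X-m)f(Y-y+s)$, which implies (8).

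Next, if $t_1,\dots,t_N$ have mean at least $t$, then
$$\prod_{j=1}^NH(t_j)\le H(t-L)^N.\tag{9}$$
This is clear when all $t_j\ge t-L$, which includes the case $N=1$. Otherwise one point $x$ is below $t-L$ and another point $y$ is at least $t$. By (7), $H(x)H(y)\le H(t-L)H(x+y-t)$. Replacing $x,y$ by the single point $x+y-t$ leaves $N-1$ points of mean at least $t$, so (9) follows by induction.

Now let $x<t<y$ and $w=(y-t)/(y-x)$. Apply (9) to $\lfloor wN\rfloor$ copies of $x$ and $N-\lfloor wN\rfloor$ copies of $y$, and let $N\to\infty$. This gives $H(x)^wH(y)^{1-w}\le M$, that is,
$$\frac{\log(H(x)/M)}{t-x}\le\frac{\log(M/H(y))}{y-t},$$
with infinite values allowed. The right side is nonnegative. The left side is bounded above, because $H\le1$ everywhere and $H<M$ on $[t-L,\infty)$. Take $\theta$ to be the larger of $0$ and the supremum of the left side over $x<t$. ∎

**Theorem 3.4 (Comparison with one shift).** If the loss of each $(P_i,Q_i)$ lies in an interval of length $L>0$, then
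$$\delta_A(\varepsilon+L)\le\frac e2\,\delta_R(\varepsilon)\qquad\text{for all }\varepsilon\in\mathbb R.$$

*Proof.* Apply Lemmas 3.3 and 3.2 at the point $\varepsilon+L$, and let $M\downarrow\delta_R(\varepsilon)$. ∎

**Example.** For $\varepsilon_0$-DP base pairs and rate $\lambda$, one can take
$$L=\log\frac{1-\lambda+\lambda e^{\varepsilon_0}}{1-\lambda+\lambda e^{-\varepsilon_0}}.$$
With $\varepsilon_0=1$ and $\lambda=10^{-3}$, a remove-only report of $(\varepsilon,\delta)$ certifies $(\varepsilon+0.0024,\ 1.36\,\delta)$-DP for any number of steps.

## 4 A Universal Constant

Theorem 3.4 does not compare the profiles at the same $\varepsilon$, because a shift by $L$ can change $\delta_R$ by an arbitrarily large factor. It also excludes unbounded losses. The next theorem has neither limitation.

**Theorem 4.1 (Universal comparison).** For all $k$, all symmetric base pairs, all sampling rates and all $\varepsilon\in\mathbb R$,
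$$\delta_A(\varepsilon)\le42e\cdot\delta_R(\varepsilon).$$

The idea is that switching an asymmetric step from add to remove moves its loss upward. We use the steps of largest range to gain, at bounded cost, the shift that Theorem 3.4 needs for all the others.

Consider binary steps $\mathsf B(a_i,b_i)$ with ranges $c_i$. For a set $I$ of steps, let $\delta_R^I,\delta_A^I$ be the profiles of their composition, and put
$$b_I=\sum_{i\in I}b_i,\qquad c_I=\min_{i\in I}c_i.$$
Say that $I$ *gains $\sigma$ at cost $K$* if
$$\delta_A^I(\varepsilon-\sigma)\le K\delta_R^I(\varepsilon)\qquad\text{for all }\varepsilon\in\mathbb R.$$
The empty set gains $0$ at cost $1$. The property persists if $\sigma$ is decreased or $K$ is increased.

**Lemma 4.2 (Gains and costs).**

1. Under disjoint unions, gains add and costs multiply.
2. A single step $i$ gains $a_i-b_i$ at cost $a_i/b_i$.
3. A nonempty set $I$ gains $\sigma$ at cost $2+\sigma/b_I$ whenever $0\le\sigma\le c_I-2b_I$.
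4. A set whose ranges are all at most $L$ gains $-L$ at cost $e/2$.

*Proof.* Let $S_I$ and $S_I'$ be the total remove and add losses of $I$.

For part 1, suppose $I$ gains $\sigma$ at cost $K$ and $J$ gains $\sigma'$ at cost $K'$. By (2),
$$\begin{aligned}\delta_A^{I\cup J}(\varepsilon-\sigma-\sigma')&\le K\,\mathbb E\,\delta_R^I(\varepsilon-\sigma'-S_J')\\&=K\,\mathbb E\,\delta_A^J(\varepsilon-\sigma'-S_I)\le KK'\delta_R^{I\cup J}(\varepsilon).\end{aligned}$$

For part 2, the add loss plus $a_i-b_i$ takes the same two values as the remove loss, namely $a_i$ and $-b_i$. By (3), it takes each with at most $a_i/b_i$ times the probability.

For part 3, write $b=b_I$. Since $S_I'\le b$, we have $\delta_A^I(\varepsilon-\sigma)\le f(b+\sigma-\varepsilon)$. The remove loss $S_I$ either equals $-b$ or is at least $c_I-b\ge b+\sigma$. So $e^{-S_I}$, which has mean $1$, avoids the open interval $(e^{-b-\sigma},e^b)$. Outside this interval, the convex function $y\mapsto(1-e^\varepsilon y)_+$ lies above the affine function $\ell$ that matches it at the endpoints. Hence
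$$\delta_R^I(\varepsilon)\ge\ell(1)\ge\pi(b+\sigma,b)\,f(b+\sigma-\varepsilon)\ge\frac b{2b+\sigma}\,\delta_A^I(\varepsilon-\sigma).$$

Part 4 is Theorem 3.4. ∎

*Proof of Theorem 4.1.* By Lemma 2.2, we may assume the steps are binary. Order them so that $c_1\ge\dots\ge c_k$, and scan them in this order. We maintain a credit $g\in[0,1)$, a set of *settled* steps, and an *open* set $O$ that is either empty or satisfies $b_O\le c_O/4$. Initially $g=0$ and both sets are empty.

**Processing step $j$.** There are three cases. The first and third produce an *offer* $(I,w)$, consisting of a set of steps and a number $w\in[0,\frac12]$.

- **(a)** If $b_j\ge c_j/4$, offer $I=\{j\}$ with $w=(a_j-b_j)/c_j$.
- **(b)** If $b_j<c_j/4$ and $b_O+b_j\le c_j/4$, add $j$ to $O$ and continue the scan.
- **(c)** If $b_j<c_j/4$ and $b_O+b_j>c_j/4$, then $O$ is nonempty. Let $I$ be whichever of $O$ and $\{j\}$ has the larger $b_I$, and offer it with $w=\frac12$. The other set becomes the open set.

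The condition on the open set is preserved in each case. Every offer satisfies
$$b_I\ge c_j/8,\qquad wc_j\le c_I-2b_I.$$
In case (a) the second relation is an equality. In case (c) it holds because $c_I-2b_I\ge c_I/2\ge c_j/2$. By Lemma 4.2(3),
$$I\text{ gains }xc_j\text{ at cost }2+8x\qquad\text{for every }x\in[0,w].\tag{10}$$

**If $g+w<1$,** settle $I$ with gain $wc_j$, increase $g$ by $w$, and continue. In case (a), Lemma 4.2(2) gives this gain at cost $\frac{1+w}{1-w}\le9^w$. The inequality holds because $\log\frac{1+w}{1-w}$ is convex on $[0,\frac12]$, with equality at both endpoints. In case (c), (10) gives the gain at cost $6=2\cdot9^w$.

Since the credit stays below $1$, at most one offer of type (c) is settled this way. Since the ranges decrease, earlier gains are at least $wc_j$. So at any step $j$, the settled set gains $gc_j$ at cost $2\cdot9^g$.

**If $g+w\ge1$,** settle $I$ using (10) with $x=1-g$, and stop the scan. The function $(2+8x)9^{-x}$ is maximal where $2+8x=8/\log9$, and its value there is below $7/3$. The steps now fall into three disjoint sets:

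| Set | Gain | Cost | Reason |
|---|---|---|---|
| Settled | $c_j$ | $2\cdot9^g\cdot\frac73\cdot9^{1-g}=42$ | above |
| Open | $0$ | $2$ | Lemma 4.2(3) |
| Not scanned | $-c_j$ | $e/2$ | Lemma 4.2(4) |

Together they gain $0$ at cost $42e$, which is the claim.

If the scan reaches the end without stopping, the settled set gains $0$ at cost $18$ and the open set gains $0$ at cost $2$. The total cost is then $36$. ∎

*Remark.* The theorem holds for all real $\varepsilon$, so by (2) it can be applied to any subset of the steps. A composition that uses the add direction in a fixed subset of steps, and the remove direction in the rest, also has profile at most $42e\,\delta_R$.

**Theorem 4.3 (Lower bound).** For every $\varepsilon>0$ and $K<2$, there are two subsampled randomized response steps, with different parameters, for which $\delta_A(\varepsilon)>K\delta_R(\varepsilon)>0$.

*Proof.* Every binary step is a subsampled randomized response (Appendix A.1). For $0<b<\varepsilon$, compose $\mathsf B(\varepsilon+b,\varepsilon+b)$ with $\mathsf B(\varepsilon,b)$. Put $p=\pi(\varepsilon+b,\varepsilon+b)$. The total remove loss exceeds $\varepsilon$ only when both losses are positive, so
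$$\delta_R(\varepsilon)=p\,\pi(\varepsilon,b)(1-e^{-\varepsilon-b})=p(1-e^{-b}).$$
The event that both add losses are positive gives $\delta_A(\varepsilon)\ge p\,\pi(b,\varepsilon)(1-e^{-2b})$. The ratio is at least $\pi(b,\varepsilon)(1+e^{-b})$, which tends to $2$ as $b\to0$. ∎

## 5 Exact Dominance in Long Compositions

We now repeat one step $k$ times and ask when the constant can be replaced by $1$. Call a loss *non-lattice* if it is not concentrated on any set $z_0+h\mathbb Z$. For a bounded loss, this is equivalent to $|\mathrm E(\gamma+i\omega)|<\mathrm E(\gamma)$ for all real $\gamma$ and all $\omega\ne0$.

**Theorem 5.1 (Eventual dominance).** Let all steps have the same symmetric base pair, with bounded loss, and the same rate $\lambda\in(0,1)$. If the loss of the subsampled step is non-lattice, then there is $k_0$ such that
$$\delta_A(\varepsilon)\le\delta_R(\varepsilon)\qquad\text{for all }k\ge k_0\text{ and all }\varepsilon\ge0.$$

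The loss of the subsampled Laplace mechanism is bounded and has a continuous component, so the theorem applies to it. The threshold $k_0$ depends on the step, and we do not estimate it.

In the proof, real Rényi orders settle the comparison when $\varepsilon$ is proportional to $k$. For smaller $\varepsilon$ we need the complex orders in (5), and this is where the non-lattice condition enters. It cannot be omitted.

**Theorem 5.2 (Persistent failure).** Let all steps equal the binary step $\mathsf B(a,b)$, with $a/b$ irrational. For infinitely many $k$, there is $\varepsilon>0$ with $\delta_A(\varepsilon)>\delta_R(\varepsilon)$.

Both proofs are in Appendix A.2.

## 6 Conclusion

Tracking only the remove direction of a subsampled composition can understate $\delta$, but by at most an absolute constant factor. The bound does not depend on the symmetric noise distributions, the sampling rates or the number of steps. For losses of small range, the factor is $e/2$ after one small shift of $\varepsilon$, and for long non-lattice self-compositions with bounded loss it is $1$. The best universal constant lies in $[2,42e]$, and we conjecture that it is $2$.

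## A Appendix

### A.1 Deferred Proofs for Section 2

**Proof of Lemma 2.2.** Let $m$ be the law of the loss $Z^\circ$ of a symmetric pair. On finite values, the reversed loss has law $e^zm(-dz)$, and by symmetry this equals $m(dz)$. So, given $|Z^\circ|=r\in(0,\infty]$, the loss is positive with probability $1/(1+e^{-r})$.

Consider the experiment that draws $r$ from the law of $|Z^\circ|$, publishes $r$, and then publishes a randomized response bit with parameter $r$. Under each hypothesis, its likelihood ratio has the same law as that of the original pair. Replacing each base pair by this experiment therefore changes neither $\delta_R$ nor $\delta_A$. The published values $r_1,\dots,r_k$ have the same law under both hypotheses, so $(\delta_R,\delta_A)$ is the average of its conditional versions given these values.

For $0<r<\infty$, subsampled randomized response is $\mathsf B(a,b)$ with
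$$e^a=1-\lambda+\lambda e^r,\qquad e^{-b}=1-\lambda+\lambda e^{-r}.$$
It is a binary step, because
$$e^{a-b}=1+2\lambda(1-\lambda)(\cosh r-1)\ge1.\tag{11}$$
Steps with $r=0$ can be dropped. Steps with $r=\infty$ are limits in total variation of steps with finite $r$, and profiles converge pointwise under such limits. ∎

Conversely, any $a\ge b>0$ is obtained by taking $e^r=(e^a-1)/(1-e^{-b})\ge e^a$ and $\lambda=(e^a-1)/(e^r-1)\le1$.

### A.2 Deferred Proofs for Section 5

**Proof of Theorem 5.1.** Let $\mathrm E$ refer to one subsampled step, and put $\Lambda=\log\mathrm E$ on the real axis. This function is strictly convex, with $\Lambda(0)=\Lambda(1)=0$. The mean remove loss is $\kappa_R=\Lambda'(1)>0$, and the mean add loss is $\kappa_A=-\Lambda'(0)>0$. Let $a^*$ and $b^*$ be the essential suprema of the remove and add losses. Then $a^*>b^*$ by (11).

**Step 1: real orders.** By Lemma 2.2 and the proof of Theorem 3.1, the one-step function $D$ of (6) is odd and nonnegative on $[0,\infty)$. It has compact support and is positive on $(b^*,a^*)$. Applying (4) in both directions gives
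$$\mathrm E(\alpha)-\mathrm E(1-\alpha)=2\alpha(\alpha-1)\int_0^\infty\sinh\big((\alpha-\tfrac12)u\big)D(u)\,du$$
for $\alpha>1$, and hence for all $\alpha$, since both sides are entire. Reading off signs, and differentiating at $\frac12$ and $1$, we get
$$\Lambda(\alpha)<\Lambda(1-\alpha)\ \text{ for }\tfrac12<\alpha<1,\qquad\Lambda(\alpha)>\Lambda(1-\alpha)\ \text{ for }\alpha>1,\tag{12}$$
together with $\Lambda'(\frac12)<0$ and $\kappa_R>\kappa_A$. Fix $0<\eta<-\Lambda'(\frac12)$. By convexity, $\eta<\kappa_A$.

**Step 2: the range $0\le\varepsilon\le\eta k$.** Put $G_k=1-\delta_R$. By (1), $1-\delta_A(\varepsilon)=e^\varepsilon G_k(-\varepsilon)$. It therefore suffices to show that $e^{-\varepsilon/2}G_k(\varepsilon)$ is nonincreasing on $[-\eta k,\eta k]$ for large $k$.

For $\varepsilon$ in this interval, the solution $\gamma$ of $k\Lambda'(\gamma)=\varepsilon$ lies in a fixed compact set $\Gamma\subset(\frac12,1)$. The function
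$$\varphi_\gamma(\omega)=e^{-i\omega\Lambda'(\gamma)}\,\mathrm E(\gamma+i\omega)/\mathrm E(\gamma)$$
is the characteristic function of a bounded, centered, non-lattice variable with variance $\Lambda''(\gamma)$. By (5),
$$G_k(\varepsilon+x)=\frac{e^{(1-\gamma)(\varepsilon+x)}\mathrm E(\gamma)^k}{2\pi}\int_{\mathbb R}\frac{e^{-i\omega x}\varphi_\gamma(\omega)^k}{(\gamma+i\omega)(1-\gamma-i\omega)}\,d\omega.$$
We claim that $\sqrt k$ times the integral equals $\frac{\sqrt{2\pi/\Lambda''(\gamma)}}{\gamma(1-\gamma)}+o(1)$, uniformly in $\gamma\in\Gamma$ and $|x|\le1$. Choose $\omega_0,\beta>0$ with $|\varphi_\gamma(\omega)|\le e^{-\beta\omega^2}$ for $|\omega|\le\omega_0$ and $\gamma\in\Gamma$. For a large fixed $\Omega$, split the integral into three parts.

- On $|\omega|\le\omega_0$, rescaling $\omega$ by $\sqrt k$ and applying dominated convergence gives the claimed value.
- On $\omega_0\le|\omega|\le\Omega$, the non-lattice condition and compactness keep $|\varphi_\gamma|$ uniformly below $1$. This part is exponentially small.
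- For $|\omega|>\Omega$, note that $\psi=|\varphi_\gamma|^{2\lfloor k/2\rfloor}$ is a nonnegative characteristic function. The kernel $T(\omega)=(1-|\omega|/\omega_0)_+$ has a nonnegative Fourier transform. Hence, for every $v$,
$$\int T(\omega-v)\psi(\omega)\,d\omega\le\int T(\omega)\psi(\omega)\,d\omega=O(k^{-1/2}).$$
So $|\varphi_\gamma|^k$ has integral $O(k^{-1/2})$ over every interval of length $\omega_0$. The denominator has modulus at least $\omega^2$, so this part is $O(\Omega^{-1}k^{-1/2})$.

Letting $k\to\infty$ and then $\Omega\to\infty$ proves the claim. Thus $G_k(\varepsilon-x)/G_k(\varepsilon)=e^{-(1-\gamma)x}+o(1)$ uniformly.

The function $G_k$ is concave in $e^\varepsilon$. For $0<x\le1$, the right derivative of $\log G_k$ at $\varepsilon$ is therefore at most
$$\frac{1-G_k(\varepsilon-x)/G_k(\varepsilon)}{1-e^{-x}}=\frac{1-e^{-(1-\gamma)x}}{1-e^{-x}}+o(1).$$
Since $\max_{\gamma\in\Gamma}(1-\gamma)<\frac12$, this is below $\frac12$ for a small fixed $x$ and all large $k$. This proves the required monotonicity.

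**Step 3: the range $\varepsilon\ge\eta k$.** We have $\delta_A(\varepsilon)=0$ for $\varepsilon\ge kb^*$. By compactness and monotonicity, it suffices to find, for each $x\in[\eta,b^*]$, some $\zeta>0$ such that
$$\delta_A((x-\zeta)k)\le\delta_R((x+\zeta)k)\qquad\text{for all large }k.\tag{13}$$
Let $S$ and $S'$ be the total remove and add losses. By Cramér's theorem [6, Theorem 2.2.3], $S/k$ and $S'/k$ satisfy large deviation principles with rate functions
$$I_R(x)=\sup_\alpha\{(\alpha-1)x-\Lambda(\alpha)\},\qquad I_A(x)=\sup_\alpha\{(\alpha-1)x-\Lambda(1-\alpha)\}.$$
These are lower semicontinuous. They are continuous on $(-b^*,a^*)$ and $(-a^*,b^*)$, respectively, and vanish only at $\kappa_R$ and $\kappa_A$.

*Case $\kappa_A<x<\kappa_R$.* For small $\zeta$, the law of large numbers shows that the left side of (13) tends to $0$ and the right side tends to $1$.

*Case $x\ge\kappa_R$.* Since $x<a^*$, the supremum defining $I_R(x)$ is attained at some $\alpha\ge1$. If $\alpha>1$, then (12) gives $I_A(x)>I_R(x)$. If $\alpha=1$, then $I_R(x)=0<I_A(x)$. For small $\zeta$, we thus have $I_A(x-\zeta)>I_R(x+2\zeta)$. Now (13) follows from
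$$\delta_A((x-\zeta)k)\le\Pr[S'>(x-\zeta)k]\le e^{-kI_A(x-\zeta)},$$
$$\delta_R((x+\zeta)k)\ge(1-e^{-\zeta k})\Pr[S>(x+2\zeta)k]\ge e^{-kI_R(x+2\zeta)-o(k)}.$$

*Case $x\le\kappa_A$.* The supremum defining $I_A(x)$ is attained at some $\alpha\in(0,1]$. Put $\bar\alpha=\max(\alpha,1-\alpha)$. By (12) and $x>0$,
$$I_R(x)\ge(\bar\alpha-1)x-\Lambda(\bar\alpha)\ge(\alpha-1)x-\Lambda(1-\alpha)=I_A(x).$$
The second inequality is strict unless $\alpha\in\{\frac12,1\}$. In those cases the first is strict, because $\Lambda'(\frac12)<x<\Lambda'(1)$. So $I_R(x+\zeta)>I_A(x-\zeta)$ for small $\zeta$.

The order $s$ attaining $I_R(x+\zeta)$ lies in $(0,1)$. The bound $\min(y,z)\le y^sz^{1-s}$ then gives
$$1-\delta_R((x+\zeta)k)\le e^{-kI_R(x+\zeta)}.$$
On the other hand,
$$1-\delta_A((x-\zeta)k)\ge\Pr[S'\le(x-\zeta)k]\ge e^{-kI_A(x-\zeta)-o(k)}.$$
Together these prove (13). ∎

**Proof of Theorem 5.2.** Let $P,Q$ denote the $k$-fold products, and put $c=a+b$. The log-likelihood ratio is $cN-kb$, where $N$ is binomial under both $P$ and $Q$. Since $b/c$ is irrational, there is an infinite sequence of $k$ and integers $m=m_k$ along which $cm-kb$ is positive and tends to $0$.

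The two profiles agree at $0$. Their right derivatives there are $-Q(N\ge m)$ for $\delta_R$ and $-P(N<m)$ for $\delta_A$. It suffices to show that $Q(N\ge m)>P(N<m)$ for large $k$ in the sequence.

Since $m/k\to b/c$, for each fixed integer $j$ the ratio $\Pr[N=m+j+1]/\Pr[N=m+j]$ converges. Its limits are
$$u=\frac ab\cdot\frac{e^b-1}{1-e^{-a}}>1\ \text{ under }P,\qquad v=\frac ab\cdot\frac{1-e^{-b}}{e^a-1}<1\ \text{ under }Q.$$
Consecutive binomial ratios are decreasing in $j$, so both tails are dominated by geometric series. Hence
$$\frac{Q(N\ge m)}{Q(N=m)}\to\frac1{1-v},\qquad\frac{P(N<m)}{P(N=m)}\to\frac1{u-1},\qquad\frac{P(N=m)}{Q(N=m)}=e^{cm-kb}\to1.$$
The first limit exceeds the second exactly when $u+v>2$. This holds because
$$u+v=2\cosh\frac c2\cdot\frac{\sinh(b/2)}{b/2}\cdot\frac{a/2}{\sinh(a/2)}\ge\frac{2\cosh(c/2)}{\cosh(a/2)}>2.\qquad∎$$
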